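\documentclass[letterpaper,10pt,conference]{ieeeconf}
\IEEEoverridecommandlockouts
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proper}{Property}
\newtheorem{cond}{Condition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\erfc}{erfc}
\DeclareMathOperator{\sign}{sign}

\title{\LARGE \bf Global Recovery of the Separator Diffusivity from One Convex Self-Discharge Curve following a Voltage Hold in Disproportionation Redox Flow Batteries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This article studies what the self-discharge of a disproportionation redox flow battery reveals about transport in its separator. Crossover is modelled as one-dimensional diffusion with an unknown concentration-dependent diffusivity, with no pseudo-steady approximation. The battery is released from a constant-voltage hold, and its complete state-of-charge curve is assumed known and convex. This curve is shown to determine the diffusivity and the concentration profile at all times. The $L^1$ distance between two normalized diffusivities is at most twice the total variation of the logarithmic ratio of their crossover fluxes. No smallness or a priori bound enters, and 2 is the best constant valid for all cell geometries. Conversely, a smooth flux curve is produced by exactly one diffusivity whenever its slope with respect to state of charge is positive, regular at zero charge, and has an inverse-square-root singularity at release. An observer that replays the single record converges globally, without persistent excitation, if the diffusivity and the data error are H\"older at zero charge. Without the hold, uniqueness fails.
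\end{abstract}

\section{Introduction}
Crossover of active species limits the efficiency of redox flow batteries (RFBs), and predicting it requires the transport law of the separator. Lumped models usually postulate a flux proportional to a concentration difference \cite{Tang}, while distributed models take the transport coefficients as inputs \cite{Knehr}.

For disproportionation RFBs (DRFBs), Ascencio, Smith, Monroe and Howey \cite{ASMH} proposed to learn the crossover flux from the voltage during self-discharge. Their adaptive observer, and its augmented-state successor \cite{ASHM}, have ultimately bounded errors. Convergence of the parameters in \cite{ASMH} calls for persistent excitation, which a single monotone discharge does not supply. The estimated flux was found to be linear in the state of charge, as pseudo-steady diffusion predicts. It was left open whether such a curve determines the law inside a separator that has dynamics of its own.

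The experiment is a form of the classical diaphragm cell. Its transient theory is known for constant diffusivity \cite{Barnes}, and concentration dependence is traditionally extracted under a pseudo-steady assumption \cite{Stokes}. Restricted diffusion gives the diffusivity at the final concentration \cite{Newman}. Numerical inversions suggest that one transient can reveal the whole function \cite{Arvind}.

Mathematically, the problem is to find $D$ in $c_t=(D(c)c_x)_x$ from one boundary record. Monotonicity and fixed-point arguments have given uniqueness results for experiments driven through the boundary \cite{CD,DuChateau,PR,Choulli}. General uniqueness and stability theorems use families of boundary inputs \cite{EPS,CK}. The closest constructive work is that of Kaltenbacher and Rundell \cite{KR}. They prove local convergence of an iteration for final-time interior data, and they study iterations for time-trace data numerically. A passive measurement is used in \cite{Feiz} to identify linear equations, and the global observer of \cite{BM} for nonlinear diffusion estimates the state only. Self-discharge has a particular difficulty. The present flux depends on $D$ at concentrations that the sensor will only see in the future, so $D$ cannot be reconstructed by marching forward in time.

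This paper solves the inverse problem globally for convex discharge curves that start from a steady profile. Theorem \ref{t_stab} gives uniqueness and Lipschitz stability with a universal constant. Theorem \ref{t_exist} gives existence for all data satisfying the explicit Condition \ref{c_data}. Theorem \ref{t_obs} gives a globally convergent observer with an error bound for inexact data, under a H\"older assumption at zero charge. Convexity can be checked on the data, and it holds for every diffusivity that is smooth on the closed concentration range once the reservoirs are large enough (Property \ref{p_convex}). To the best of my knowledge, global solvability, stability free of a priori bounds, and global convergence have not previously been proved for the recovery of $D(c)$ from one time trace.

The analysis uses the flux--concentration variables of Philip \cite{Philip}, Kato's inequality \cite{Kato}, and the link between diffusion and Burgers' equation \cite{Hopf}. Positivity was used to obtain global uniqueness in a different parabolic inverse problem by Isakov \cite{Isakov}. The main new ingredient is an indefinite Lyapunov functional, in which the state error is subtracted from the parameter error.

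\subsection{Notation}
The norm of $L^1(0,1)$ is $\|\cdot\|$, and $\Var$ is the total variation on $(0,1)$. Also $y_\pm=\max(\pm y,0)$ and $\sign 0=0$. The letter $C$ denotes a positive constant that may change. Three standard tools for uniformly parabolic equations in one space dimension are used \cite{LSU,Lieberman}: the comparison principle; H\"older and Schauder estimates up to a Dirichlet or Robin boundary; and classical solvability of quasilinear problems with smooth compatible data, given a bound on the solution.

\section{Modeling Crossover in DRFBs}

\subsection{Isothermal Distributed Parameter Model}
The two charged species are assumed to obey the same transport law and to recombine instantly where they meet. Migration is neglected. By symmetry they meet at the mid-plane $x=0$ of the separator, whose face is scaled to $x=1$. Let $c(x,t)$ be the concentration of charged species and $z(t)$ the state of charge, both relative to the value in the reservoir at $t=0$. As in \cite{ASMH}, $z$ is obtained by inverting the open-circuit voltage relation. Let $\kappa>0$ be the known ratio of the electrolyte volume on one side to the pore volume of half the separator. For a well-mixed electrolyte,
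\begin{align}
&c_t=j_x,\qquad j=D(c)c_x,\qquad 0<x<1,\label{pde}\\
&c(0,t)=0,\qquad c(1,t)=z(t),\qquad z(0)=1,\label{bc}\\
&\kappa\dot z=-J,\qquad J(t)\triangleq j(1,t).\label{res}
\end{align}
The battery is held at constant voltage until steady state and is released at $t=0$, so that
\begin{equation}\label{hold}
j(x,0)=J(0),\qquad 0\le x\le1 .
\end{equation}
The initial profile $c(\cdot,0)$ depends on $D$ and is also unknown. Write $\Phi(u)=\int_0^uD$. Then \eqref{hold} gives $J(0)=\|D\|$.

\begin{cond}\label{c_law}
$D$ is smooth on $(0,1)$, continuous on $[0,1)$, and $0<\inf D\le\sup D<\infty$. The bounds need not be known.
\end{cond}

\begin{cond}\label{c_sol}
$c$ is continuous on $[0,1]\times[0,\infty)$. It is smooth, with $0<c<1$, on $(0,1]\times(0,\infty)$. The flux $j$ extends to a positive continuous function on $[0,1]\times[0,\infty)$, and $c_t$ extends continuously by zero to $x=0$, $t>0$.
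\end{cond}

A pair $(D,c)$ satisfying \eqref{pde}--\eqref{hold} and these conditions is called a \emph{discharge}.\footnote{Condition \ref{c_sol} is the usual classical regularity. For $D$ smooth and positive on $[0,1]$ it follows from the standard theory applied to $m=\kappa z+\int_x^1c$, which solves $m_t=D(-m_x)m_{xx}$ with $m_x=0$ at $x=0$ and $m+\kappa m_x=0$ at $x=1$.} It is \emph{convex} if $z$ is convex, that is, if $J$ is nonincreasing. Let $\theta\in(0,\pi/2)$ be the root of $\theta\tan\theta=1/\kappa$.

\begin{proper}\label{p_rate}
Every discharge satisfies $z(t)\to0$ and $t^{-1}\log(1/z(t))\to\theta^2D(0)$ as $t\to\infty$.
\end{proper}

\begin{proof}
Let
\[
I=\int_0^1c_x\cos\theta x\,dx=z\cos\theta+\theta\int_0^1c\sin\theta x\,dx .
\]
Since $c_x>0$, one has $z\cos\theta\le I\le z$. Differentiate the second expression and integrate by parts. The boundary terms cancel by the choice of $\theta$, leaving
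\[
\dot I=-\theta^2\int_0^1D(c)\,c_x\cos\theta x\,dx .
\]
Thus $-\dot I/(\theta^2I)$ is an average of $D$ over $[0,z(t)]$. Hence $z\to0$, and then $-\dot I/I\to\theta^2D(0)$.
\end{proof}

\subsection{Flux--Concentration Model}
Since $\dot z<0$, the state of charge can serve as a clock. The \emph{crossover characteristic} $K$ is defined by $K(z(t))=J(t)$. By \eqref{res}, knowing $K$ is equivalent to knowing $z(\cdot)$. This is the function estimated in \cite{ASMH}.

Let $X(\cdot,t)$ be the inverse of $c(\cdot,t)$, and let $q(u,z(t))=j(X(u,t),t)$ be the flux at concentration $u$. Then $X_u=D/q$ and $X_t=-j_x/c_x=-q_u$. Therefore, at fixed $u$,
\begin{equation}\label{qt}
(D/q)_t=-q_{uu}.
\end{equation}
On the triangle $0<u<z<1$ this yields the problem
\begin{equation}\label{P}
\begin{split}
&K(z)\,\partial_z\big(D(u)/q\big)=\kappa\,q_{uu},\qquad q_u(0,z)=0,\\
&q(z,z)=K(z),\qquad q(u,1)=K(1),
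\end{split}
\end{equation}
denoted $\mathrm P(D,K)$. A discharge also satisfies
\begin{equation}\label{over}
\int_0^z\frac{D}{q}\,du=1,\qquad -\kappa\,q_u(z,z)=D(z).
\end{equation}
The first identity is $X(z(t),t)=1$. The second follows from $q_u=c_t/c_x$ at $x=1$.

A function $K$ is \emph{admissible} if it is positive, continuous and nondecreasing on $(0,1]$, and smooth on $(0,1)$. Convex discharges have admissible characteristics. Solutions of $\mathrm P(D,K)$ are understood to have the regularity implied by Condition \ref{c_sol}. They are positive and continuous for $0\le u\le z\le1$, $z>0$, and smooth for $0<u\le z<1$, with $q_u$ continuous up to $u=0$ for $0<z<1$.

\begin{lemma}\label{l_mono}
Let $D$ satisfy Condition \ref{c_law} and let $K$ be admissible. Then $\mathrm P(D,K)$ has at most one solution, and it satisfies $K(z)\le q\le K(1)$ and $q_z\ge0$.
\end{lemma}

\begin{proof}
Use the time $t$ defined by $\kappa\dot z=-K(z)$, $z(0)=1$, and put $J=K(z(t))$. Suppose that, on a domain $0<u<\zeta(t)$,
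\[
(D/q^1)_t+q^1_{uu}\ge0\ge(D/q^2)_t+q^2_{uu}.
\]
Suppose also that $q^i_u=0$ at $u=0$, and that $q^1\le q^2$ at $t=0$ and at $u=\zeta(t)$. With $\delta=q^1-q^2$,
\begin{align*}
\frac{d}{dt}\int_\varepsilon^{\zeta}D\Big(\frac1{q^2}-\frac1{q^1}\Big)_+du
&\le\int_{\{u>\varepsilon,\ \delta>0\}}\delta_{uu}\,du\\
&\le|\delta_u(\varepsilon,t)| .
\end{align*}
Integrate in time, let $\varepsilon\to0$, and then let the lower time limit tend to zero. This gives $q^1\le q^2$, and in particular uniqueness. The pairs $(J(t),q)$ and $(q,J(0))$ give the two bounds. For $\tau>0$, these bounds allow $q(u,t+\tau)$ to be compared with $q(u,t)$ on $u<z(t+\tau)$. Hence $q_t\le0$, that is, $q_z\ge0$.
\end{proof}

\begin{proper}\label{p_ps}
A convex discharge satisfies
\[
K\le\Phi\le MK,\qquad \|\Phi-K\|\le K(1)/\kappa,
\]
where $M=\exp\big(\sup D/(\kappa\inf D)\big)$.
\end{proper}

\begin{proof}
Lemma \ref{l_mono} gives $q_{uu}\le0$, so $0\le-q_u\le D(z)/\kappa$. Thus $\Phi(z)=\int_0^1j\,dx$ lies between $K(z)$ and $q(0,z)$. By \eqref{over},
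\[
\log\frac{q(0,z)}{K(z)}=\int_0^z\frac{-q_u}{D}\,\frac Dq\,du\le\log M .
\]
Integrating \eqref{pde} gives $\int_0^\infty(j(0,t)-J)\,dt=\int_0^1c(x,0)\,dx\le1$. The last claim follows since $dt=\kappa|dz|/K\ge\kappa|dz|/K(1)$.
\end{proof}

The pseudo-steady approximation is $\Phi=K$, so Property \ref{p_ps} bounds its error. It is not used as an approximation below.

\section{Identifiability and Stability}

\subsection{Lyapunov Functional for the Estimation Error}
For $i=1,2$, let $D_i$ satisfy Condition \ref{c_law}, let $K_i$ be admissible, and let $q_i$ solve $\mathrm P(D_i,K_i)$. The identities \eqref{over} are not assumed here. Define
\[
\eta_i=\frac{q_i}{K_i(z)},\qquad A_i=\frac{D_i(u)}{K_i(z)},\qquad \rho_i=\frac{A_i}{\eta_i}=\frac{D_i}{q_i}.
\]
By Lemma \ref{l_mono}, $\eta_i\ge1$, with equality on $u=z$ and on $z=1$, and
\begin{equation}\label{rho}
\partial_z\rho_i=\kappa\,\partial_u^2\eta_i\le0 .
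\end{equation}
With $A=\min(A_1,A_2)$, split $\rho_1-\rho_2=g_1-g_2-w$, where
\[
g_i=\frac{A_i-A}{\eta_i}\ge0,\qquad w=A\Big(\frac1{\eta_2}-\frac1{\eta_1}\Big).
\]
The terms $g_i$ measure the parameter error and $w$ measures the state error. The functional is
\begin{equation}\label{V}
V(z)=\int_0^z\big(g_1+g_2-|w|\big)\,du .
\end{equation}
It is continuous on $(0,1]$, and
\begin{equation}\label{V1}
V(1)=\Big\|\frac{D_1}{K_1(1)}-\frac{D_2}{K_2(1)}\Big\| .
\end{equation}
Finally, let
\begin{align*}
a_i(z)&=D_i(z)/K_i(z),& b_i(z)&=-\kappa\,\partial_u\eta_i(z,z),\\
\ell(z)&=\log(K_1/K_2),& \mu(z)&=\max_i\int_0^z\frac{A}{\eta_i}\,du .
\end{align*}

\begin{lemma}\label{l_lyap}
For every $z_0\in(0,1)$,
\begin{equation}\label{lyap}
\begin{split}
V(1)+\int_{z_0}^1|b_1-b_2|\,dz\le{}&V(z_0)+\int_{z_0}^1|a_1-a_2|\,dz\\
&+2\int_{z_0}^1\mu\,|\ell'|\,dz .
\end{split}
\end{equation}
\end{lemma}

\begin{proof}
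Let $V_\varepsilon$ be \eqref{V} with lower limit $\varepsilon<z_0$. Its integrand is locally Lipschitz for $\varepsilon\le u\le z<1$, and equals $|a_1-a_2|$ on $u=z$. Put $\delta=\eta_1-\eta_2$ and $s=\sign\delta=\sign w$. By \eqref{rho}, $\partial_zw=\partial_zg_1-\partial_zg_2-\kappa\delta_{uu}$. Thus, for almost every $z$,
\begin{align*}
V_\varepsilon'={}&|a_1-a_2|+\underbrace{\kappa\int_\varepsilon^zs\,\delta_{uu}\,du}_{T_1}\\
&+\underbrace{\int_\varepsilon^z\big[(1-s)\partial_zg_1+(1+s)\partial_zg_2\big]du}_{T_2}.
\end{align*}

For $T_1$, integrate over each component of $\{\delta\ne0\}$. Every endpoint at which $\delta=0$ contributes $-\kappa|\delta_u|$. Since $\delta(z,z)=0$, the point $u=z$ is such an endpoint unless $\delta_u(z,z)=0$. Hence
\[
T_1\le\kappa|\delta_u(\varepsilon,z)|-|b_1-b_2| .
\]

For $T_2$, write $g_i=\rho_i(1-r_i)$, where $r_1=\min(1,R)$, $r_2=\min(1,1/R)$ and
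\begin{equation}\label{R}
R=\frac{A_2}{A_1}=\frac{D_2(u)}{D_1(u)}\,e^{\ell(z)}.
\end{equation}
Almost everywhere, $-\partial_zr_1\le r_1(\ell')_-$ and $-\partial_zr_2\le r_2(\ell')_+$. Since $\partial_z\rho_i\le0$ and $\rho_ir_i=A/\eta_i$,
\[
\partial_zg_1\le(\ell')_-A/\eta_1,\qquad \partial_zg_2\le(\ell')_+A/\eta_2 .
\]
As $0\le1\pm s\le2$, it follows that $T_2\le2\mu|\ell'|$.

Integrate over $[z_0,z_1]$ with $z_1<1$. Let $\varepsilon\to0$, using $\delta_u(0,z)=0$, and then let $z_1\to1$.
\end{proof}

\subsection{Uniqueness and Stability}

\begin{theorem}\label{t_stab}
Let $(D_1,c_1)$ and $(D_2,c_2)$ be convex discharges with the same $\kappa$, and with characteristics $K_1$ and $K_2$. Then $\|D_i\|=K_i(1)$ and
\begin{equation}\label{main}
\Big\|\frac{D_1}{\|D_1\|}-\frac{D_2}{\|D_2\|}\Big\|\le2\Var\log\frac{K_1}{K_2}.
\end{equation}
In particular, if $z_1\equiv z_2$, then $D_1=D_2$ and $c_1=c_2$.
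\end{theorem}

\begin{proof}
Assume $\Var\ell<\infty$, so that $\ell(0^+)$ exists. By \eqref{over}, $a_i=b_i$ and $\mu\le\max_i\int_0^z\rho_i\,du=1$. Lemma \ref{l_lyap} therefore reduces to
\[
V(1)\le V(z_0)+2\Var\ell .
\]
It remains to show that $\limsup_{z_0\to0}V(z_0)\le0$.

The time needed to reach $z$ is $t_i(z)=\int_z^1\kappa\,du/K_i$. By l'H\^opital's rule, $t_2/t_1\to e^{\ell(0^+)}$ as $z\to0$. By Property \ref{p_rate}, $t_2/t_1\to D_1(0)/D_2(0)$. Hence $R\to1$ in \eqref{R}, uniformly for $u<z$. Since $g_i\le\rho_i|\log R|$,
\[
V(z_0)\le2\sup_{u<z_0}|\log R(u,z_0)|\to0 .
\]
With \eqref{V1}, this proves \eqref{main}.

If $z_1\equiv z_2$, then $K_1=K_2$ and so $D_1=D_2$. Lemma \ref{l_mono} gives $q_1=q_2$, and $X=\int_0^uD/q$ determines $c$.
\end{proof}

Uniqueness extends to the two-compartment hydraulics of \cite{ASMH}, with a time-varying flow rate. Let $S$ and $z$ be the states of charge of the reservoir and of the half-cell, with known volume ratios $\kappa_r,\kappa_c>0$. Replace the balance in \eqref{res} by
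\begin{equation}\label{two}
\kappa_r\dot S=-J,\quad \dot z=\beta(t)(S-z)-J/\kappa_c,\quad S(0)=1,
\end{equation}
where the continuous function $\beta$ is the measured flow rate divided by the liquid volume of the half-cell.

\begin{corollary}\label{cor_two}
For the model \eqref{pde}, \eqref{bc}, \eqref{hold}, \eqref{two} under Conditions \ref{c_law}--\ref{c_sol}, the record $z$ determines $S$ and $J$. If $\dot z<0$ for $t>0$, $z\to0$, and $J$ is nonincreasing, it also determines $D$ and $c$.
\end{corollary}

\begin{proof}
Eliminating $J$ from \eqref{two} gives a linear differential equation for $S$, which determines $S$ and then $J$. Two solutions with the same $z$ thus share $K$ and the smooth positive function $\kappa(z)=J/|\dot z|$. Equations \eqref{P}--\eqref{over} and Lemmas \ref{l_mono}--\ref{l_lyap} hold with $\kappa(z)$ in place of $\kappa$, with the same proofs. The proof of Theorem \ref{t_stab} then applies, provided that $D_1(0)=D_2(0)$.

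Suppose $D_1(0)>D_2(0)$. For large $t$ there are constants with $D_1\ge\alpha_1>\alpha_2\ge D_2$ on $[0,z(t)]$. The functions $v^i=\Phi_i(c_i)$ satisfy $v^i_t=D_i(c_i)v^i_{xx}$, $v^i(0,t)=0$ and $v^i_x(1,t)=J>0$. Also $v^i_{xx}\le0$, because $\partial_uq_i\le0$ by Lemma \ref{l_mono}. Hence $v^2_t\ge\alpha_2v^2_{xx}$, while $y=v^1-v^2$ satisfies $y_t\le\alpha_1y_{xx}$ and $y_x(1,t)=0$. Comparison with multiples of $e^{-\alpha_i\pi^2t/4}\sin(\pi x/2)$ gives
\[
y(1,t)\le Ce^{-\alpha_1\pi^2t/4},\qquad v^2(1,t)\ge C^{-1}e^{-\alpha_2\pi^2t/4}.
\]
This contradicts $y(1,t)\ge(\alpha_1/\alpha_2-1)v^2(1,t)$.
\end{proof}

\section{Realizable Self-Discharge Curves}

\subsection{Level-Velocity Model}
Return to \eqref{pde}--\eqref{hold}. Let $h=X_t=-q_u$ be the velocity of a concentration level, $\nu=D(c)$ the local diffusivity, and $\lambda=-\dot J/J=K'(z)/\kappa$. Differentiating \eqref{qt} in $u$ gives $h_t=(q^2h_u/D)_u$ at fixed $u$. Differentiating $q=J$ along $u=z(t)$ gives a boundary condition. In the variables $(x,t)$ the result is
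\begin{align}
&h_t+2hh_x=\nu h_{xx},\qquad h(0,t)=0,\label{B1}\\
&h_x(1,t)-h(1,t)/\kappa=\lambda(t),\label{B2}\\
&\nu_t+h\nu_x=0,\qquad \nu(1,t)=\kappa h(1,t).\label{B3}
\end{align}
The unknown law has disappeared. The Burgers equation \eqref{B1} runs forward in time, while \eqref{B3} carries $\nu$ backward from the outflow boundary.

\begin{proper}\label{p_convex}
If $\kappa\ge1$ and $\sup D\cdot\sup(D')_+\le2(\kappa-1)(\inf D)^2$, then the discharge is convex.
\end{proper}

\begin{proof}
Multiplying $j_t=(\nu j_x)_x$ by $j-J(0)$ and integrating gives
\[
\int_0^t\!\!\int_0^1\nu j_x^2\le C\int_0^t|J-J(0)|=o(t)\qquad(t\to0).
\]
Thus $\int|h|\,du=\int|j_x|\,dx\to0$ along some sequence of times decreasing to zero.

The operator $\mathcal Ly=y_t+2hy_x-\nu y_{xx}$ becomes $y_t-(q^2y_u/D)_u$ in the variables $(u,t)$. If $\mathcal Ly\le0$ and $y\le0$ at both ends, then $\int(y-\varepsilon)_+du$ is nonincreasing for each $\varepsilon>0$. If also $y\le|h|$, it follows that $y\le0$.

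Taking $y=-h$ gives $h\ge0$. Hence $j_x\le0$ and $J\le\Phi(z)\le\sup D$. Next let $\bar h=D(z)\phi(x)/\kappa$, where $\phi=x+(1-1/\kappa)x(1-x)$ increases from $0$ to $1$. Then
\[
\kappa^2\mathcal L\bar h\ge2(\kappa-1)(\inf D)^2-\sup D\cdot\sup(D')_+\ge0 .
\]
Taking $y=h-\bar h$ gives $h\le\bar h$, with equality at $x=1$. Therefore $h_x(1,t)\ge\bar h_x(1,t)=h(1,t)/\kappa$, and $\lambda\ge0$ by \eqref{B2}.
\end{proof}

\subsection{Global Solvability}

\begin{cond}\label{c_data}
$K\in C^2[0,1)\cap C^\infty(0,1)$, $K(0)=0$, and $K'(z)\sqrt{1-z}$ is bounded above and below by positive constants on $[0,1)$.
\end{cond}

Such a $K$ extends continuously to $z=1$ and is admissible. The square root is the usual diffusive transient after release. For example, a constant $D$ gives
\[
J(t)=\sum_{n\ge1}\frac{2\kappa J(0)\,e^{-D\theta_n^2t}}{1+\kappa+\kappa^2\theta_n^2},\qquad\theta_n\tan\theta_n=\frac1\kappa,
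\]
whose characteristic satisfies Condition \ref{c_data}.

\begin{theorem}\label{t_exist}
For every $\kappa>0$, every $K$ satisfying Condition \ref{c_data} is the characteristic of exactly one discharge.
\end{theorem}

\begin{proof}
Uniqueness is Theorem \ref{t_stab}. Define $z$, $J$ and $\lambda$ from $K$ by $\kappa\dot z=-K(z)$, $z(0)=1$. By Condition \ref{c_data}, $z\to0$, $\lambda$ has a limit $\lambda_\infty$, and $\dot\lambda$ is bounded on $[1,\infty)$. For some constants $\lambda^\pm>0$,
\[
\lambda^-(1+t^{-1/2})\le\lambda(t)\le\lambda^+(1+t^{-1/2}).
\]

\emph{Step 1: Barriers.} We construct constants $0<d_-<d_+$ and a sub- and a supersolution $h^-<h^+$ of \eqref{B1}--\eqref{B2}. They are valid for every $\nu$ with values in $[d_-,d_+]$, and satisfy
\begin{equation}\label{box}
d_-\le\kappa h^-(1,t),\qquad\kappa h^+(1,t)\le d_+ .
\end{equation}

The number $B=k^2\sec^2k-(k\tan k)/\kappa$ equals $\theta^2$ at $k=\theta$. Fix $k<\theta$ with $B>0$, and set
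\[
h^+=d_+k\tan kx+\lambda^+\sqrt{\pi d_+}\,\erfc\frac{1-x}{2\sqrt{d_+t}} .
\]
Both terms are nonnegative, increasing and convex in $x$. The first solves $2hh_x=d_+h_{xx}$ and the second solves $h_t=d_+h_{xx}$. Hence $h^+_t+2h^+h^+_x\ge d_+h^+_{xx}\ge\nu h^+_{xx}$. At $x=1$,
\begin{align*}
h^+_x-h^+/\kappa&=Bd_++\lambda^+t^{-1/2}-\lambda^+\sqrt{\pi d_+}/\kappa,\\
\kappa h^+&=d_+\kappa k\tan k+\kappa\lambda^+\sqrt{\pi d_+}.
\end{align*}
Since $\kappa k\tan k<1$, for large $d_+$ the first quantity is at least $\lambda(t)$ and the second is at most $d_+$.

Next put $\gamma=1/2+2/\kappa$ and $\Psi(y)=(e^{\gamma y}-1)/(e^\gamma-1)$. With $\varrho(t)=\min(\sqrt{d_-t},1)$ and $y=1-(1-x)/\varrho$, set
\[
h^-=(d_-/\kappa)\,\Psi(y)_+ .
\]
Where $y>0$, use $\Psi\le1$, $\Psi''=\gamma\Psi'$ and $\varrho\dot\varrho\le d_-/2$ to get
\[
h^-_t+2h^-h^-_x-\nu h^-_{xx}\le\frac{d_-\Psi'}{\kappa\varrho^2}\Big(\varrho\dot\varrho+\frac{2d_-\varrho}{\kappa}-\gamma d_-\Big)\le0 .
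\]
Also $\kappa h^-(1,t)=d_-$, and for small $d_-$,
\[
h^-_x(1,t)\le\Psi'(1)\big(d_-+\sqrt{d_-/t}\big)/\kappa\le\lambda(t).
\]
Zero is a subsolution too, so $h^-$ is a lower barrier. On its support, $h^+\ge\lambda^+\sqrt{\pi d_+}\erfc(1/2)$, which exceeds $d_-/\kappa$ for small $d_-$. Thus $h^-<h^+$.

\emph{Step 2: Approximate problems.} For large $n$ let $\Omega_n=[0,1]\times[1/n,n]$. Choose a smooth nondecreasing initial function at $t=1/n$ that lies between $h^-$ and $h^+$, vanishes on $[0,1-2\varrho(1/n)]$, and satisfies \eqref{B2}.

Given a continuous $\nu:\Omega_n\to[d_-,d_+]$, extend it by its nearest values and mollify it at scale $1/n$ to obtain $\nu^\flat$. Solve \eqref{B1}--\eqref{B2} with coefficient $\nu^\flat$. The solution satisfies $h^-\le h\le h^+$. It is smooth for $t>1/n$, and its norm in $C^{2+\alpha,1+\alpha/2}(\Omega_n)$ is bounded independently of $\nu$.

Let $T(x,t)$ be the time at which the trajectory of $\dot x=h$ through $(x,t)$ reaches $x=1$, capped at $n$. Define $\nu^\sharp=\kappa h(1,T)$. By \eqref{box}, $\nu^\sharp$ takes values in $[d_-,d_+]$, and trajectories exit with speed at least $d_-/\kappa$. Hence $\nu^\sharp$ is Lipschitz, with a constant independent of $\nu$, and depends continuously on $\nu$. Schauder's theorem gives a fixed point $\nu_n$, with associated $h_n$ and $T_n$.

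\emph{Step 3: Passage to the limit.} The slope $\sigma=\partial_xh_n$ satisfies
\[
\sigma_t+2h_n\sigma_x+2\sigma^2=(\nu_n^\flat\sigma_x)_x,\qquad\sigma_x(0,t)=0,
\]
with $0<\sigma(1,t)\le\lambda+d_+/\kappa^2$ and $\sigma\ge0$ initially. Thus $\sigma\ge0$. On a time interval $[t/2,t]$, compare $\sigma$ with the supremum of its boundary values plus $1/(2\tau)$, where $\tau$ is the time elapsed since $t/2$. This gives, with $C$ independent of $n$,
\begin{equation}\label{slope}
0\le\partial_xh_n\le C(1+1/t),\qquad t\ge2/n .
\end{equation}
For any $\xi>0$, the function
\[
(d_+/\kappa)\exp\big(\xi(x-1+2\varrho(1/n))+d_+\xi^2t\big)
\]
is a supersolution of the equation in \eqref{B1}. It dominates $h_n$ on the parabolic boundary, and hence everywhere.

The Lipschitz bound \eqref{slope} implies a local $C^{1/2}$ bound in time \cite{Gilding}. This holds up to $x=1$: for a time increment $\varepsilon^2$, apply the interior estimate at distance $\varepsilon$ from the boundary and use \eqref{slope} again.

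For $t\ge1/d_-$ one has $h_n\ge h^-\ge x/C$. So on compact subsets of $(0,1]\times(0,\infty)$ the exit times $T_n$ are uniformly bounded, and by \eqref{slope} uniformly Lipschitz. Consequently $\nu_n^\flat$ is uniformly H\"older there, and Schauder estimates apply to $h_n$. A subsequence converges to a classical solution $h$ of \eqref{B1}--\eqref{B2} for $x>0$, with $\nu=\kappa h(1,T)$ and $T$ the exit time for $h$. Taking $\xi=t^{-1/2}$ above, the limit satisfies
\begin{equation}\label{hb}
0\le h\le C(1+1/t)\,x,\qquad h\le Ce^{-(1-x)/\sqrt t}.
\end{equation}
These estimates are uniform under time translation for large $t$. In particular, $|h_{xx}|\le C$ for $x\ge3/4$ and all large $t$.

The functions $h$, $T$ and $\nu$ are smooth on $(0,1]\times(0,\infty)$. Indeed, suppose that the derivatives of $\nu$ in $(x,t)$ up to order $m$ are locally H\"older. Differentiate \eqref{B1}--\eqref{B2} $m$ times in $t$, apply Schauder estimates, and recover the $x$-derivatives from the equation. Then the derivatives of $h$ up to order $m+1$ are locally H\"older. The same follows for $T$ and $\nu$, and induction applies.

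\emph{Step 4: The diffusivity.} Define $D(z(t))=\kappa h(1,t)$. It is smooth on $(0,1)$ with values in $[d_-,d_+]$. Let $d^*$ and $d_*$ be its upper and lower limits at zero.

Since $T\ge t$, one has $\nu\le d^*+\varepsilon$ for large $t$. Put $\bar h=(d^*+\varepsilon)\theta\tan\theta x$. For large $t$, the difference $y=h-\bar h$ is nonpositive at both ends and satisfies
\[
y_t+2hy_x+2\bar h_xy\le\nu y_{xx},\qquad\bar h_x\ge d_-\theta^2 .
\]
So $y_+$ decays exponentially, and $\limsup_{t\to\infty}h(x,t)\le d^*\theta\tan\theta x$.

Choose $t_m\to\infty$ with $\kappa h(1,t_m)\to d^*$. By \eqref{B2}, $h_x(1,t_m)\to\lambda_\infty+d^*/\kappa^2$. The bound on $h_{xx}$ then gives, for $x\ge3/4$,
\[
d^*\theta(\tan\theta-\tan\theta x)\le(1-x)\Big(\lambda_\infty+\frac{d^*}{\kappa^2}\Big)+C(1-x)^2 .
\]
Divide by $1-x$ and let $x\to1$. Since $\theta^2\sec^2\theta=\theta^2+\kappa^{-2}$, this gives $d^*\theta^2\le\lambda_\infty$. The same argument with the lower barrier $(d_*-\varepsilon)\theta\tan\theta x$ gives $d_*\theta^2\ge\lambda_\infty$. Thus $D$ is continuous at zero, and Condition \ref{c_law} holds.

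\emph{Step 5: The concentration.} Define $c=z(T(x,t))$ and $j=\nu c_x$. Then $c(1,t)=z(t)$, $\nu=D(c)$, and $j>0$ because $T_x<0$. With $\partial=\partial_t+h\partial_x$, one has $\partial c=\partial\nu=0$, and so $\partial\log j=-h_x$. Put $p=(\log j)_x$. Then $\partial p=-h_{xx}-h_xp$, and \eqref{B1} yields
\[
\partial(\nu p+h)=-h_x(\nu p+h).
\]
At $x=1$ one has $c_x=-\dot z/h$ and $\nu=\kappa h$, so $j=-\kappa\dot z=J$. There the identity $\partial\log j=-h_x$ reads $hp-\lambda=-h_x$. By \eqref{B2}, $p=-1/\kappa$, and hence $\nu p+h=0$ at $x=1$. Every trajectory in $x>0$ reaches this boundary, so $\nu p+h\equiv0$. Therefore $j_x=-hc_x=c_t$, and
\[
j(x,t)=J(t)\exp\int_x^1\frac h\nu\,dx' .
\]

By \eqref{hb}, $j$ extends continuously and positively to the closed strip, with $j(\cdot,0)=J(0)$. Also by \eqref{hb}, $T\to\infty$ and $c_t=-hj/\nu\to0$ as $x\to0$, locally uniformly in $t>0$. Hence $\Phi(c)=\int_0^xj$, so $c$ extends continuously as well. Thus $(D,c)$ is a discharge with characteristic $K$.
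\end{proof}

\begin{corollary}\label{cor_sharp}
No constant smaller than $2$ makes \eqref{main} valid for all $\kappa$.
\end{corollary}

\begin{proof}
Let $K_2=1-\sqrt{1-z}$ and $K_1=e^{\ell}K_2$, where $\ell$ is smooth and nondecreasing, equals $-\varepsilon$ on $[0,z_*]$, and vanishes near $1$. Both satisfy Condition \ref{c_data}, with $K_i(1)=1$ and $\Var\ell=\varepsilon$. Theorem \ref{t_exist} gives convex discharges for every $\kappa$. By Property \ref{p_ps} and monotonicity, $\Phi_i\to K_i$ pointwise on $(0,1)$ as $\kappa\to\infty$. Since $\Phi_1(1)=\Phi_2(1)$,
\[
\|D_1-D_2\|\ge2|\Phi_1(z_*)-\Phi_2(z_*)|\to2(1-e^{-\varepsilon})K_2(z_*).
\]
Divide by $\varepsilon$, and let $\varepsilon\to0$ and $z_*\to1$.
\end{proof}

\begin{remark}\label{r_hold}
The hold \eqref{hold} cannot be dropped. The exactly linear characteristic $K=\kappa\lambda z$, with $\lambda$ constant, is produced by $D\equiv\lambda/\theta^2$ and $c=e^{-\lambda t}\sin\theta x/\sin\theta$. Now take any smooth $h^0$ with $h^0_x>0$, $h^0(0)=h^0_{xx}(0)=0$, and satisfying \eqref{B2}. Repeat Steps 2--5 from $t=0$ with initial function $h^0$ and barriers $d_\pm\theta\tan\theta x$, where $d_-$ is small and $d_+$ is large. The slope is now bounded up to $t=0$, so $h$ is H\"older up to $t=0$. The result is a solution of \eqref{pde}--\eqref{res} with the same $K$ and with $D(1^-)=\kappa h^0(1)$, which is arbitrary. A linear crossover flux alone therefore does not imply a constant diffusivity.
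\end{remark}

\section{Adaptive Observer Design}

\subsection{Iterative Observer}
Let $\hat K$ be an admissible measurement of $K$. It may be inexact, and need not come from any discharge. The dilute limit of the diffusivity is estimated from the decay rate of the data:
\begin{equation}\label{D0}
\hat D_0=\frac1{\theta^2}\lim_{z\to0}\frac{\log(1/z)}{\int_z^1\kappa\,du/\hat K}.
\end{equation}
Let $\mathcal S$ be the set of smooth positive functions on $[0,1]$ that equal $\hat D_0$ near zero. Fix summable tolerances $\varepsilon_n>0$. Given $D^n\in\mathcal S$, one pass over the record solves $\mathrm P(D^n,\hat K)$ for $q^n$. It returns the state estimate and the adaptation signal
\[
X^n=\int_0^u\frac{D^n}{q^n}\,du',\qquad(\mathcal TD^n)(z)=-\kappa\,q^n_u(z,z)\ge0 .
\]
The next estimate is any $D^{n+1}\in\mathcal S$ such that
\begin{equation}\label{law}
\big\|(D^{n+1}-\mathcal TD^n)/\hat K\big\|\le\varepsilon_n .
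\end{equation}
No gain has to be tuned. The update resembles the boundary-flux iteration of \cite{KR}, but it is carried out in flux--concentration variables.

Each pass is a standard forward problem. After even reflection in $u$, it is a Dirichlet problem for $q_t=q^2q_{uu}/D^n$, which is uniformly parabolic on bounded time intervals by the bounds of Lemma \ref{l_mono}. A solution is obtained by smoothing the boundary data near $t=0$ and passing to the limit with local estimates. The same bounds give continuity at $t=0$.

\subsection{Convergence of the Observer}

\begin{theorem}\label{t_obs}
Let $(D,c)$ be a convex discharge with characteristic $K$. Let $\hat K$ be admissible, with $\ell=\log(\hat K/K)$ of bounded variation. Assume that $D(u)-D(0)$ and $\ell(u)-\ell(0^+)$ are $O(u^\alpha)$ for some $\alpha>0$. Then, from any $D^0\in\mathcal S$, the iteration is well defined and converges in $L^1(0,1)$ to a limit $D^\infty$ with
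\begin{equation}\label{noise}
\Big\|\frac{D^\infty}{\hat K(1)}-\frac{D}{K(1)}\Big\|\le2M\Var\log\frac{\hat K}{K},
\end{equation}
where $M$ is given in Property \ref{p_ps}. If $\hat K=K$, then $\sum_n\|D^n-D\|<\infty$ and, for every $z\in(0,1]$,
\begin{equation}\label{state}
\sup_{u\le z}|X^n-X|\le2\|D^n-D\|/K(z).
\end{equation}
\end{theorem}

\begin{proof}
By Property \ref{p_rate} and l'H\^opital's rule, the limit \eqref{D0} exists and $\hat D_0=e^{\ell(0^+)}D(0)$. Define
\[
U_n=\Big\|\frac{D^n}{\hat K}-\frac DK\Big\|,\qquad e_n=\Big\|\frac{D^n}{\hat K(1)}-\frac{D}{K(1)}\Big\| .
\]
Property \ref{p_ps} gives $K(u)\ge u/C$. The H\"older assumptions then make $U_n$ finite for every $D^n\in\mathcal S$.

Apply Lemma \ref{l_lyap} with $(D_1,K_1)=(D^n,\hat K)$ and $(D_2,K_2)=(D,K)$. Here $b_1=\mathcal TD^n/\hat K$, $b_2=D/K$, and $\mu\le\int_0^zA_2\,du=\Phi/K\le M$. Moreover,
\[
V(z_0)\le\int_0^{z_0}|A_1-A_2|\,du\le M\sup_{u<z_0}\Big|\frac{A_1}{A_2}-1\Big|\to0
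\]
as $z_0\to0$. Therefore
\[
e_n+\big\|\mathcal TD^n/\hat K-D/K\big\|\le U_n+2M\Var\ell .
\]
In particular, $\|(\mathcal TD^n-\hat D_0)/\hat K\|$ is finite. Truncation and mollification then provide a $D^{n+1}\in\mathcal S$ satisfying \eqref{law}, and
\begin{equation}\label{rec}
U_{n+1}+e_n\le U_n+\varepsilon_n+2M\Var\ell .
\end{equation}

Next apply Lemma \ref{l_lyap} to $(D^{n+1},\hat K)$ and $(D^n,\hat K)$. The data agree, and the laws agree near zero, so $V(z_0)\le0$ for small $z_0$. With $W_n=\|(D^{n+1}-D^n)/\hat K\|$,
\[
W_{n+1}+\|D^{n+1}-D^n\|/\hat K(1)\le W_n+\varepsilon_n+\varepsilon_{n+1}.
\]
Summation shows that $\sum_n\|D^{n+1}-D^n\|<\infty$, so $D^n$ converges, and so does $e_n$. Summing \eqref{rec} over $n<N$, dividing by $N$ and letting $N\to\infty$ gives \eqref{noise}. If $\hat K=K$, the same sum gives $\sum_ne_n<\infty$.

Finally, let $\hat K=K$ and $f=D^n-D$. Since $V(1)\ge0$ and $K$ is nondecreasing, \eqref{lyap} at $z_0=z$ gives
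\[
\int_0^z|w|\,du\le\int_0^z(g_1+g_2)\,du+\frac1{K(z)}\int_z^1|f|\,du .
\]
Also $g_1+g_2\le|f|/K(z)$. Hence $\int_0^z|\rho_1-\rho_2|\,du\le2\|f\|/K(z)$, which implies \eqref{state}.
\end{proof}

\section{Concluding Remarks}
For a symmetric separator with concentration-dependent diffusion, one complete convex self-discharge curve following a voltage hold determines both the transport law and the internal state. The dependence on the flux data is Lipschitz in the norms of \eqref{main}, with a constant that is the same for every law and every cell geometry. Every curve satisfying Condition \ref{c_data} is realized. Agreement with one such curve therefore cannot, by itself, confirm that transport is diffusive, and Remark \ref{r_hold} shows that the preparation of the experiment matters. For a thin separator and large reservoirs, as in \cite{ASMH}, Property \ref{p_ps} justifies reading the crossover characteristic as the integral of the diffusivity, up to an $L^1$ error of $K(1)/\kappa$.

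The results have three main limits. Non-convex curves are not covered. The data error is measured by the variation of the logarithm of the flux, so a raw voltage record must be smoothed and continued to zero charge, and both operations contribute to \eqref{noise}. The observer works off-line, no convergence rate beyond summability is proved, and it has not been tested experimentally.

\begin{thebibliography}{99}
\bibitem{Tang} A. Tang, J. Bao and M. Skyllas-Kazacos. Dynamic modelling of the effects of ion diffusion and side reactions on the capacity loss for vanadium redox flow battery. \emph{J. Power Sources}, 196:10737--10747, 2011.
\bibitem{Knehr} K. W. Knehr, E. Agar, C. R. Dennison, A. R. Kalidindi and E. C. Kumbur. A transient vanadium flow battery model incorporating vanadium crossover and water transport through the membrane. \emph{J. Electrochem. Soc.}, 159:A1446--A1459, 2012.
\bibitem{ASMH} P. Ascencio, K. Smith, C. W. Monroe and D. Howey. An adaptive observer design for charge-state and crossover estimation in disproportionation redox flow batteries undergoing self-discharge. arXiv:1903.04073, 2019.
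\bibitem{ASHM} P. Ascencio, K. Smith, D. Howey and C. W. Monroe. A state observer design for simultaneous estimation of charge state and crossover in self-discharging disproportionation redox flow batteries. arXiv:1905.11396, 2019.
\bibitem{Barnes} C. Barnes. Diffusion through a membrane. \emph{Physics}, 5:4--8, 1934.
\bibitem{Stokes} R. H. Stokes. An improved diaphragm-cell for diffusion studies, and some tests of the method. \emph{J. Am. Chem. Soc.}, 72:763--767, 1950.
\bibitem{Newman} J. Newman and T. W. Chapman. Restricted diffusion in binary solutions. \emph{AIChE J.}, 19:343--348, 1973.
\bibitem{Arvind} G. Arvind and S. K. Bhatia. Determination of concentration-dependent adsorbate diffusivities by numerical inversion. \emph{Chem. Eng. Sci.}, 50:1361--1372, 1995.
\bibitem{CD} J. R. Cannon and P. DuChateau. An inverse problem for a nonlinear diffusion equation. \emph{SIAM J. Appl. Math.}, 39:272--289, 1980.
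\bibitem{DuChateau} P. DuChateau. Monotonicity and uniqueness results in identifying an unknown coefficient in a nonlinear diffusion equation. \emph{SIAM J. Appl. Math.}, 41:310--323, 1981.
\bibitem{PR} M. Pilant and W. Rundell. A uniqueness theorem for determining conductivity from overspecified boundary data. \emph{J. Math. Anal. Appl.}, 136:20--28, 1988.
\bibitem{Choulli} M. Choulli. Uniqueness result for an unknown coefficient in a nonlinear diffusion problem. \emph{Quart. Appl. Math.}, 47:429--433, 1989.
\bibitem{EPS} H. Egger, J.-F. Pietschmann and M. Schlottbom. On the uniqueness of nonlinear diffusion coefficients in the presence of lower order terms. arXiv:1703.07459, 2017.
\bibitem{CK} J. Choy and Y. Kian. Simultaneous stable determination of quasilinear terms for parabolic equations. arXiv:2412.06349, 2024.
\bibitem{KR} B. Kaltenbacher and W. Rundell. On uniqueness and reconstruction of a nonlinear diffusion term in a parabolic equation. arXiv:2101.06696, 2021.
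\bibitem{Feiz} A. Feizmohammadi. Reconstruction of 1-D evolution equations and their initial data from one passive measurement. arXiv:2501.10590, 2025.
\bibitem{BM} M. C. Belhadjoudja and K. Morris. Global $L^1$ exponential observer for the quasilinear diffusion equation. arXiv:2610.06546, 2026.
\bibitem{Philip} J. R. Philip. On solving the unsaturated flow equation: 1. The flux-concentration relation. \emph{Soil Sci.}, 116:328--335, 1973.
\bibitem{Kato} T. Kato. Schr\"odinger operators with singular potentials. \emph{Israel J. Math.}, 13:135--148, 1972.
\bibitem{Hopf} E. Hopf. The partial differential equation $u_t+uu_x=\mu u_{xx}$. \emph{Comm. Pure Appl. Math.}, 3:201--230, 1950.
\bibitem{Isakov} V. Isakov. Inverse parabolic problems with the final overdetermination. \emph{Comm. Pure Appl. Math.}, 44:185--209, 1991.
\bibitem{LSU} O. A. Ladyzhenskaya, V. A. Solonnikov and N. N. Ural'tseva. \emph{Linear and Quasi-linear Equations of Parabolic Type}. AMS, 1968.
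\bibitem{Lieberman} G. M. Lieberman. \emph{Second Order Parabolic Differential Equations}. World Scientific, 1996.
\bibitem{Gilding} B. H. Gilding. H\"older continuity of solutions of parabolic equations. \emph{J. London Math. Soc. (2)}, 13:103--106, 1976.
\end{thebibliography}

\end{document}
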